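# On Compressed Measurements over Finite Fields: The Best Sampling at a Given Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many measurements are needed to recover a random $K$-sparse vector in $\mathbb F_q^N$ when the sensing matrix may be any matrix with at most a fraction $\gamma$ of nonzero entries. Whenever the resulting column weight diverges, the sharp threshold is the entropy of the signal divided by the entropy of one random measurement of density $\gamma$, for all field sizes and sparsity ratios. For fixed $q$ and $K=o(N)$, we attain this threshold with a decoder that runs in time $KN^{\varepsilon}$. For bounded column weights the threshold becomes a staircase. We also find the exact threshold of i.i.d. matrices at every density, and it can be larger by an unbounded factor.

## I. Introduction

Compressed Sensing (CS) over a finite field asks for a sparse vector to be reconstructed from a few linear combinations of its entries. A CS system has three costs: the number of measurements, the number of nonzero coefficients in the sensing matrix, and the decoding time.

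Seong and Lee [1], following Draper and Malekpour [2], showed that uniform random matrices need about $\log_q|\mathcal L|$ measurements, where $\mathcal L$ is the set of signals. For sparse i.i.d. matrices they evaluated a union bound numerically and observed a loss only for "ultra" sparse signals. Li, Bassi and Kieffer [3] proved matching conditions for that ensemble and stationary ergodic sources, where $K$ is proportional to $N$. Das and Vishwanath [4] gave polynomial-time recovery from $2K\lceil\log_qN\rceil$ algebraic measurements. In coding theory, Gallager [5] bounded the rate of sparse codes through the entropy of a parity check. Jian, Pfister and Narayanan [6] approached the minimal redundancy efficiently on binary channels with small crossover probability. These works do not give the sharp number of measurements at a prescribed density when $K=o(N)$.

In this paper, we find that number and optimize over all matrices, not just one ensemble (Propositions 1–3). We then attain it with a decoder whose running time is close to the size of its output (Proposition 4). For comparison, Proposition 5 gives the exact threshold of the ensemble of [1].

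Several ideas are borrowed. The converse strengthens Gallager's entropy argument, and errors are classified by overlap as in Scarlett and Cevher [7]. Spatial coupling with a weighted score is adapted from the group testing algorithm of Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [8]. The decoder also uses expander decoding [9], tree search [10] and peeling [11]. Integer rounding of a threshold is known in group testing with small tests [12].

## II. Sampling under a Density Constraint

Let $\mathcal L$ be the set of vectors in $\mathbb F_q^N$ of Hamming weight $\mathrm{wt}(x)\le K$. The signal $x$ is uniform on $\mathcal L$ unless we fix it, and the decoder knows $A\in\mathbb F_q^{M\times N}$ and $y=Ax$. The $L_0$ decoder succeeds if $x$ is the unique sparsest solution. The *density* of $A$ is its fraction of nonzero entries.

Limits are taken as $K\to\infty$, with $N\ge2K$, $q$ and $0<\gamma\le1-1/q$ arbitrary functions of $K$. "Whp" means with probability tending to one. We fix $\varepsilon\in(0,1/2)$, and $c$ denotes positive constants. We pass to subsequences freely, so that, for example, $q$ is either fixed or divergent.

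We use two ensembles, both with independent uniform nonzero values.

- In the *i.i.d. ensemble*, each entry is nonzero independently with probability $\gamma$.
- In the *regular ensemble* $\mathcal R(d,b)$, there are $d$ blocks of $b$ rows. Each column has one nonzero entry in each block, at an independent uniform position. Its density is $\gamma=1/b$.

In both, any $t$ given entries are all nonzero with probability at most $\gamma^t$. As in [1, (14)], a vector of weight $\ell$ gives a nonzero measurement with probability
$$p_\ell=(1-q^{-1})\Big[1-\Big(1-\frac{\gamma q}{q-1}\Big)^{\ell}\Big].\tag{1}$$
Put $\varphi(p)=p\ln\frac{q-1}{p}+(1-p)\ln\frac1{1-p}$ and
$$H_\ell=\varphi(p_\ell),\quad \Lambda=\frac{\ln|\mathcal L|}{K},\quad m_\ell=\frac{\ell\Lambda}{H_\ell},\quad M^*=m_K=\frac{\ln|\mathcal L|}{H_K},\quad \rho=\gamma M^*,\quad\lambda=\gamma K.\tag{2}$$
Thus $\rho$ is the average column weight of a matrix with $M^*$ rows and density $\gamma$.

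Binomial estimates give
$$\max\Big\{\ln q,\ln\frac{(q-1)N}{K}\Big\}\le\Lambda\le\ln\frac{e(q-1)N}{K},\qquad \#\{v:\mathrm{wt}(v)\le\ell\}\le e^{\ell\Lambda+\ell\ln(eK/\ell)}.\tag{3}$$
Write $\mu=\gamma\ell$. Since $\varphi$ is concave and $p_\ell\ge(1-q^{-1})(1-e^{-\mu})$,
$$(1-e^{-\mu})\ln q\le H_\ell\le\min\{\ln q,\ p_\ell\ln q+\ln2\}.\tag{4}$$
Since $\mu(1-\mu)\le p_\ell\le\mu$, uniformly in $q$ we have
$$H_\ell\sim\mu\ln\frac{q-1}{\mu}\quad\text{as }\mu\to0.\tag{5}$$
The function $H_\ell$ is nondecreasing and concave in $\ell$ and in $\gamma$, and vanishes when either is zero. Hence $m_\ell\le M^*$, and multiplying $\gamma$ by $1+o(1)$ multiplies $M^*$ by $1+o(1)$. Also $M^*\ge K$.

In $\mathbb F_q^M$, a sphere of radius $pM$ has at least $e^{M\varphi(p)}/(M+1)$ points. For $p\le1-1/q$, the ball has at most $e^{M\varphi(p)}$ points.

For a set $T$ of $\ell$ columns, let $W(T)$ be their total weight, and let $Z(T)$ be $W(T)$ minus the number of rows they meet. At least $W(T)-2Z(T)$ rows are met exactly once. In $\mathcal R(d,b)$ with $\ell\le b$, exposing the entries one at a time shows that $Z(T)$ is dominated by $\mathrm{Bin}(d\ell,\ell/b)$. In particular,
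$$\Pr\{Z(T)\ge t\}\le2^{d\ell}(\ell/b)^t.\tag{6}$$

We also use McDiarmid's inequality. If each of $n$ independent variables can change a function by at most 2, then the function deviates from its mean by $t$ or more with probability at most $2e^{-t^2/(2n)}$.

## III. Optimal Sensing Matrices

We first derive a sufficient condition for both ensembles, assuming $b\ge\sqrt K$ in the regular one. Fix $x\in\mathcal L$ with support $S$. Suppose that $D:=\gamma M\to\infty$, that $M^*\le(1-\eta)M$ for a fixed $\eta>0$, and that whp
$$W(T)\ge\gamma\ell\,(m_\ell+\eta M)\quad\text{for all }T\subseteq S,\ \ell=|T|\ge1.\tag{7}$$

A *competitor* is a vector $x'\ne x$ with $\mathrm{wt}(x')\le\mathrm{wt}(x)$. Put $u=x-x'$, $T=S\cap\operatorname{supp}u$, $\ell=|T|\ge1$ and $\mu=\gamma\ell$. Then $u$ has at most $\ell$ nonzero entries outside $S$. The competitor is determined by $T$ and by $x'-x_{S\setminus T}$, which has weight at most $\ell$. By (3), at most $\exp(m_\ell H_\ell+2\ell\ln(eK/\ell))$ competitors have a given $\ell$.

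Let $c_0$ be a small constant and $C$ a large one. For $\mu\le C$, (4) and (5) give $MH_\ell\ge cD\ell\ln(e+1/\mu)$. Since $K/\ell\le D/\mu$, it follows that $\ell\ln(eK/\ell)=o(MH_\ell)$ uniformly. For these $\ell$ it therefore suffices to find a whp event $\mathcal E$ such that every competitor satisfies
$$\Pr\{Au=0,\ \mathcal E\}\le\exp\big(-(m_\ell+\eta M/2)H_\ell\big).\tag{8}$$
Indeed, the union bound is then at most $\sum_\ell e^{-cD\ell}=o(1)$.

*i) The range $\mu\le c_0$.* Let $t=\lceil\eta D\ell/8\rceil$. If $Z(T)\ge t$, then some $r\le t$ rows contain $r+t$ nonzero entries of the columns $T$. For small $c_0$, this has probability at most
$$\sum_{r=1}^t\binom Mr\binom{r\ell}{r+t}\gamma^{r+t}\le\sum_{r=1}^t\Big(\frac{e^2D\ell}{r}\Big)^r(e\mu)^t\le t\Big(\frac{8e^4\mu}{\eta}\Big)^t\le\mu^{t/2}.$$
There are at most $(eD/\mu)^\ell$ sets of size $\ell$, so whp this happens for no $T$ in this range. By (7), each $T$ then meets at least $\mu(m_\ell+3\eta M/4)$ rows exactly once.

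If $Au=0$, each of these rows is also met by one of the at most $\ell$ columns of $\operatorname{supp}u\setminus S$, and the values cancel. Given the columns in $S$, the probability of this is at most $(\mu/(q-1))^{\mu(m_\ell+3\eta M/4)}$. By (5), this gives (8) for small $c_0$.

*ii) The range $c_0<\mu\le C$.* Here $\ell\le CM/D=o(M)$, so there are $e^{o(M)}$ sets $T$. Regard an i.i.d. matrix as a single block with $b=M$. For a vector $v$ with support $T$, let $\pi_i$ be the fraction of nonzero entries of $Av$ in block $i$. For fixed $\delta>0$,
$$\textstyle\sum_i b\,|\pi_i-p_\ell|\le\delta M\tag{9}$$
with probability $1-e^{-cM}$. In the i.i.d. ensemble this is Hoeffding's inequality. In the regular ensemble the sum has mean $O(d\sqrt b)=o(M)$ and depends on $d\ell\le CM$ independent entries, so McDiarmid's inequality applies.

If $q$ is fixed, then $q^\ell=e^{o(M)}$, so whp (9) holds for all such $v$, including $u_T$. The vector $Au_{S^c}$ is independent of the columns in $S$. Its law is invariant under scalings of coordinates and permutations within blocks. It therefore equals $-Au_T$ with probability at most $\prod_i(b+1)e^{-b\varphi(\pi_i)}$. For small $\delta$ this is at most $e^{-(1-\eta/2)MH_\ell}$, which gives (8).

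If $q\to\infty$, apply (9) only to the vectors $x_T$. It shows that whp each $T$ meets at least $(p_\ell-\delta)M$ rows. Given positions with this property, $Au=0$ has probability at most $(q-1)^{-(p_\ell-\delta)M}$. By (4), this gives (8).

*iii) The range $\mu>C$.* There are at most $|\mathcal L|\le q^{(1-\eta)M}$ competitors, so a bound of $q^{-(1-\eta/2)M}$ for each suffices.

If $q\to\infty$, then $T$ contains a set of size $\lfloor C/\gamma\rfloor$. By *ii)*, that set meets at least $(1-\eta/4)M$ rows, and the bound follows as there.

Let $q$ be fixed. In the i.i.d. ensemble, $\Pr\{Au=0\}\le(q^{-1}+e^{-C})^M$. In the regular ensemble, each block of $Au$ is a sum of $k=\mathrm{wt}(u)\le2K$ independent uniform vectors of weight one. Replacing $k$ by a Poisson variable of mean $k$ makes the coordinates independent, each zero with probability at most $q^{-1}+e^{-C}$. That variable equals $k$ with probability at least $1/(e\sqrt k)$. So the same bound holds up to a factor $(e\sqrt k)^d=e^{o(M)}$, which suffices for large $C$. We have proved the following.

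**Lemma 1.** Under the assumptions leading to (7), the $L_0$ decoder recovers $x$ whp.

Now suppose $\rho\to\infty$, and take $b=\lceil\max\{1/\gamma,\sqrt K\}\rceil$ and $d=\lfloor(1+\varepsilon)M^*/b\rfloor$. Then $d\to\infty$. Replacing $\gamma$ by $1/b$ changes $M^*$ by a factor $1+o(1)$; when $\gamma>K^{-1/2}$, this follows from (4). In $\mathcal R(d,b)$ we have $W(T)=d\ell$, so (7) holds automatically for small $\eta$.

**Proposition 1** (*Sufficient Condition*). Let $\rho\to\infty$. There is a random matrix with density at most $\gamma$ and at most $(1+\varepsilon)M^*$ rows for which the $L_0$ decoder recovers each fixed $x\in\mathcal L$ whp.

By averaging, some deterministic matrix works for uniform $x$.

Next, we turn to necessity. If $x$ is uniform on a set $\mathcal X$, then for any set $\mathcal Y$ and any decoder,
$$\Pr\{\text{success}\}\le\Pr\{Ax\notin\mathcal Y\}+|\mathcal Y|/|\mathcal X|.\tag{10}$$
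Let $A$ be any matrix of density at most $\gamma$ with $M\le(1-\varepsilon)M^*$. If $\lambda\to\infty$, then (4) gives $q^M=o(|\mathcal L|)$, and recovery fails whp. So let $\lambda=O(1)$, and assume $K=o(N)$. This assumption follows from $\rho\to\infty$, because (4) then gives $\rho=O(\Lambda/\ln q)$.

Call a column *heavy* if its weight exceeds $D\sqrt K$, where $D=\gamma M$. Let $A'$ be $A$ with the heavy columns set to zero. There are at most $N/\sqrt K$ heavy columns, so whp they carry at most $K^{3/4}$ nonzero entries of $x$. By (3), this leaves $e^{o(K\Lambda)}$ possibilities for $(A-A')x$.

Condition on $\mathrm{wt}(x)=k$. Let $\tilde x$ have independent entries, each nonzero with probability $k/N$ and then uniform. Couple $\tilde x$ to $x$ by adding or deleting uniformly chosen entries. A given coordinate differs with probability at most $\sqrt K/N$, so $\mathbb E\,\mathrm{wt}(A'(x-\tilde x))\le D\sqrt K$.

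A row of weight $n$ gives a nonzero measurement of $\tilde x$ with probability
$$(1-q^{-1})\Big[1-\Big(1-\frac{kq}{(q-1)N}\Big)^n\Big].$$
This is increasing and concave in $n$, and the average row weight is at most $\gamma N$. Jensen's inequality and $K=o(N)$ give $\mathbb E\,\mathrm{wt}(A'\tilde x)\le(1+o(1))Mp_K$. By the Efron–Stein inequality, the variance is at most $\frac KN\sum_j\mathrm{wt}(A'_j)^2\le D^2K^{3/2}$.

Since $Mp_K\ge cDK$, whp $\mathrm{wt}(A'x)\le(1+o(1))Mp_K$. Thus $Ax$ lies whp in a fixed set of size $\exp((1+o(1))MH_K+o(K\Lambda))=o(|\mathcal L|)$, and (10) applies.

**Proposition 2** (*Necessary Condition*). Let $\rho\to\infty$ or $K=o(N)$. For every matrix with density at most $\gamma$ and at most $(1-\varepsilon)M^*$ rows, every decoder fails whp.

Light columns give a second obstruction. Let $J$ be a set of $n$ columns of weight at most $w$, where $nK/N\to\infty$. Let $0<\ell\le nK/(3N)$ satisfy $\ell w\le M$.

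Whp $\mathrm{wt}(x)\ge K/2$, because the sizes of successive spheres grow by a factor at least $5/3$ up to radius $3K/4$. Hypergeometric concentration then gives $\ell\le k\le3nK/(2N)$ whp, where $k=\mathrm{wt}(x_J)$. Reveal $k$ and $x_{J^c}$. Now $x_J$ is uniform on at least $((q-1)n/k)^k\ge\max\{4/3,e^{\Lambda-2}\}^k$ vectors.

If $w=0$, then $Ax_J=0$. Otherwise put $z=\ell w/((q-1)M)\le1$. Since $\mathrm{wt}(Ax_J)\le kw$, the number of possible values of $Ax_J$ is at most $z^{-kw}(1+(q-1)z)^M\le(e/z)^{kw}$. Applying (10) gives the following.

**Lemma 2.** In this setting, every decoder fails whp if $w=0$ or if $w\ln\frac{e(q-1)M}{\ell w}\le\Lambda-3$.

Now let $q$ be fixed, $K=o(N)$ and $\rho\to\rho_0\in(1,\infty)\setminus\mathbb Z$. Put $d=\lceil\rho_0\rceil$. Since $H_K/\lambda=\Lambda/\rho\to\infty$, we have $\lambda\to0$, and (5) gives $N/K=\lambda^{-\rho_0+o(1)}$.

Suppose $A$ has density at most $\gamma$ and at most $(1-\varepsilon)d/\gamma$ rows. Add zero rows until $M=\lfloor(1-\varepsilon)d/\gamma\rfloor$. At least $\varepsilon N$ columns have weight at most $d-1$. Lemma 2 applies with $w=d-1$ and $\ell=\varepsilon K/3$, since $(d-1)\ln(1/\lambda)+O(1)\le\Lambda-3$.

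Conversely, use $\mathcal R(d,\lceil1/\gamma\rceil)$. If $u$ has $\ell$ nonzero entries in $S$ and $k\le\ell$ outside, then $Au=0$ forces $Z(\operatorname{supp}u)\ge d(\ell+k)/2$. By (6) and $\binom Nk\le e^\ell(N/\ell)^k$, all such $u$ together contribute at most
$$O(1)^\ell\Big[\frac K\ell(\gamma\ell)^{d/2}\Big]^\ell\Big[\frac N\ell(\gamma\ell)^{d/2}\Big]^k\le\Big[O(1)\max\Big\{\lambda^{d/2},\frac NK\lambda^d\Big\}\Big]^\ell$$
to the error probability, where we used $d\ge2$. The sum over $k\le\ell$ and $\ell\ge1$ tends to zero.

**Proposition 3** (*Bounded Column Weight*). Let $q$ be fixed, $K=o(N)$ and $\rho\to\rho_0\in(1,\infty)\setminus\mathbb Z$. Then the conclusions of Propositions 1 and 2 hold with $\lceil\rho_0\rceil/\gamma$ in place of $M^*$.

## IV. Spatially Coupled Sensing Matrices

We now attain $M^*$ with a fast decoder. Throughout this section, $q$ is fixed, $K=o(N)$ and $\rho\to\infty$. Time counts arithmetic operations and look-ups in precomputed tables describing the matrix.

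If $\lambda>\ln(1/\varepsilon)$, lower $\gamma$ until equality holds. By (4), this multiplies $M^*$ by at most $1/(1-\varepsilon)$, and $\rho$ still diverges. So we may assume $\lambda\to\lambda_0<\infty$.

Put $B=\Lambda/\rho=H_K/\lambda$. By (4) and (5), $B\ge c$ and $1/\lambda=(N/K)^{o(1)}$, so $M^*=KN^{o(1)}$. Call a quantity *negligible* if it is at most $Ke^{-\omega B}$ for some deterministic $\omega\to\infty$. Negligible quantities are $o(K)$, and the converse holds when $\lambda_0>0$.

### A. Rough recovery from a list

Let $x$ be a fixed vector of any length, with support $S$ of size at most $K$. We are given a list $J$ of at most $N$ indices with $|S\setminus J|=o(K)$. Using independent, identically distributed columns, we will estimate $x_J$ with negligibly many errors.

*The case $\lambda_0=0$.* Use $\mathcal R(d,\lceil1/\gamma\rceil)$ with $d=\lceil(1+\varepsilon)\rho\rceil$. For $j\in J$, set $\hat x_j=a\neq0$ if $y_i=aA_{ij}$ in at least $(1-\varepsilon/4)d$ of the rows that column $j$ meets. If there is no such $a$, set $\hat x_j=0$.

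Independently over the blocks, column $j$ shares its row with a column of $S\setminus\{j\}$ with probability at most $\lambda$. An error requires $\varepsilon d/4$ such blocks if $j\in S$, and $(1-\varepsilon/4)d$ otherwise. Since $N/K=\lambda^{-(1+o(1))\rho}$, the expected number of errors is at most
$$2^d\big(K\lambda^{\varepsilon d/4}+N\lambda^{(1-\varepsilon/4)d}\big)\le2^{d+1}K\lambda^{\varepsilon d/4}.$$
Whp there are at most $K\lambda^{\varepsilon d/5}$ errors. This is negligible because $B\sim\ln(1/\lambda)$.

*The case $\lambda_0>0$.* Define
$$p(\mu)=(1-q^{-1})\big(1-e^{-\mu q/(q-1)}\big),\qquad h(\mu)=\varphi(p(\mu)),\qquad \xi(\mu)=\ln\frac{(q-1)(1-p(\mu))}{p(\mu)}.$$
Then $\Lambda\sim\rho h(\lambda_0)/\lambda_0$, and
$$h'(\mu)=\xi(\mu)\Big(1-\frac{q\,p(\mu)}{q-1}\Big)\tag{11}$$
is positive and decreasing.

For a constant integer $s$, put $n=\lceil(1+\varepsilon)\rho/s\rceil$, $d=sn$, $\mu_t=(t+1)\lambda_0/s$ and $\xi_t=\xi(\mu_t)$. The average of $h'(\mu_1),\dots,h'(\mu_s)$ is at least $(h(\lambda_0)-h(2\lambda_0/s))/\lambda_0$. So we can fix $s$ with
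$$n\sum_{t=1}^sh'(\mu_t)\ge(1+2\varepsilon/3)\Lambda.\tag{12}$$
Note that $d=\Theta(\Lambda)$.

Put $G=\lceil s/\varepsilon\rceil$ and $b=\lceil sK/(G\lambda_0)\rceil$. The matrix has $G+s-1$ *bands*, each consisting of $n$ blocks of $b$ rows. Each column chooses a uniform group $g\in\{1,\dots,G\}$. It then receives one uniformly placed, uniform nonzero entry in every block of bands $g,\dots,g+s-1$. We condition on the groups. Whp each contains at most $(1+o(1))K/G$ members of $S$.

The decoder starts with $\hat x=0$ and treats the groups in order. At stage $g$ it forms $r=y-A\hat x$. For each $j\in J$ in group $g$ and each $a\ne0$, it computes
$$\sigma(j,a)=\sum_{t=1}^s\xi_t\sum_{\substack{i\text{ in band }g+t-1\\A_{ij}\ne0}}\big(\mathbf 1\{r_i=aA_{ij}\}-\mathbf 1\{r_i=0\}\big).\tag{13}$$
It sets $\hat x_j=a$ if $a$ is the only value with $\sigma(j,a)\ge\tau:=(1+\varepsilon/3)\Lambda$. Otherwise it sets $\hat x_j=0$.

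We first run stage $g$ from a *deterministic* estimate $\hat x$ of the earlier groups that has $o(K)$ errors. Fix a small $\delta>0$ and put $k=\lceil\delta K\rceil$. We claim that
$$\Pr\{\text{stage }g\text{ makes at least }2k\text{ errors}\}\le e^{-cdK},\tag{14}$$
where $c$ depends on $\delta$. The proof has three steps.

First, call a vector *quiet* if, for each $t\le s$, at most a fraction $p(\mu_t)$ of its entries in band $g+t-1$ are nonzero. Put $v=x-\hat x$, and let $T$ be a subset of $S\cap J$ in group $g$. At most $(t+o(1))K/G$ columns in the support of $v-x_T$ meet band $g+t-1$. So the expected nonzero fraction of $A(v-x_T)$ in that band is at most $p(t\lambda_0/s)+o(1)$. By McDiarmid's inequality and a union bound over at most $2^K$ sets, all the vectors $A(v-x_T)$ are quiet with probability $1-e^{-cdK}$.

Second, consider the columns of $J\setminus S$ in group $g$. They are independent of each other and of $r=Av$. Fix a quiet $r$. A block of band $g+t-1$ in which $r$ has nonzero fraction $\pi$ contributes to $\mathbb Ee^{\sigma(j,a)}$ the factor
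$$(1-\pi)e^{-\xi_t}+\pi\,\frac{e^{\xi_t}+q-2}{q-1}.$$
This is affine and increasing in $\pi$, and equals 1 at $\pi=p(\mu_t)$. The AM–GM inequality within each band gives $\mathbb Ee^{\sigma(j,a)}\le1$. By (3), these columns produce at most $N(q-1)e^{-\tau}\le Ke^{-\varepsilon\Lambda/3}$ errors in expectation. They produce $k$ errors with probability at most $(e^{1-\varepsilon\Lambda/3}/\delta)^k\le e^{-cdK}$.

Third, suppose that a set $T$ of $k$ members of $S\cap J$ in group $g$ is decoded wrongly. Each $j\in T$ has a value $a_j\ne0$ such that either $a_j=x_j$ and $\sigma(j,a_j)<\tau$, or $a_j\ne x_j$ and $\sigma(j,a_j)\ge\tau$. Fix $T$ and the $a_j$; there are at most $(2q)^K=e^{o(dK)}$ choices.

Condition on a quiet $\nu=A(v-x_T)$, which is independent of the columns in $T$. Let $\sigma'(j,a)$ be (13) evaluated with $\nu+x_jA_j$ in place of $r$. In a block where $\nu$ has nonzero fraction $\pi$, the difference of indicators has mean $1-q\pi/(q-1)$ if $a=x_j$, and mean 0 otherwise. By (11) and (12), $\mathbb E\sigma'(j,x_j)\ge\tau+\varepsilon\Lambda/3$. Hence, with signs determined by the $a_j$,
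$$\sum_{j\in T}\pm\big(\sigma(j,a_j)-\mathbb E\sigma'(j,a_j)\big)\ge k\varepsilon\Lambda/3.$$
With $\sigma'$ in place of $\sigma$, this is a sum of $dk$ independent bounded centered terms. By Hoeffding's inequality it reaches $k\varepsilon\Lambda/6$ with probability at most $e^{-cdK}$. The replacement changes the sum by at most $4\xi_1Z(T)$. Here $Z(T)$ is dominated by $\mathrm{Bin}(dk,k/b)$, and $k/b=O(\delta)$. For small $\delta$, the change also reaches $k\varepsilon\Lambda/6$ with probability at most $e^{-cdK}$. This proves (14).

The actual estimate depends on $A$, so we use induction on $g$. If the earlier stages make $o(K)$ errors whp, then by (3) their output lies whp in a deterministic family of size $e^{o(dK)}$. A union bound of (14) over that family shows that stage $g$ makes fewer than $2k$ errors whp. Since $\delta$ is arbitrary, it makes $o(K)$ errors whp. There are only $G=O(1)$ stages. Together, the two cases give the following.

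**Lemma 3.** There is a distribution on columns of weight at most $(1+2\varepsilon)\rho$ and length at most $(1+4\varepsilon)\rho/\gamma$ with the following property. For any $x$ and $J$ as above, one can compute from $Ax$ and $J$, in time $O(N\rho)$, an estimate of $x_J$ that whp has negligibly many errors.

### B. Exact recovery when $N/K\le N^{\varepsilon/2}$

Apply Lemma 3 with $J=\{1,\dots,N\}$. Whp the error $x-\hat x$ has weight at most a negligible integer $K'$, and we may assume $K'\ge1$. Append an independent matrix from $\mathcal R(d',\lceil1/\gamma\rceil)$, where $d'=\lceil\varepsilon\rho\rceil$.

Let $\ell\le2K'$ and $z=\ln(K/\ell)$. Uniformly in $\ell$, we have $z\to\infty$ and $\Lambda=o(d'z)$. By (6), the probability that some set $T$ of size $\ell$ has $Z(T)\ge d'\ell/8$ is at most
$$\exp\Big(\ell\Big[1+\Lambda+z+d'\ln2+\frac{d'}8(\ln\lambda-z)\Big]\Big)\le e^{-\ell d'z/16}.$$
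So whp every set of $\ell\le2K'$ columns meets at least $3d'\ell/4$ of the new rows exactly once.

Let $r$ be the residual in the new rows. While some $j$ and $a\ne0$ satisfy $r_i=aA_{ij}$ in at least $3d'/4$ of the rows that column $j$ meets, add $a$ to $\hat x_j$. Each step lowers $\mathrm{wt}(r)$ by at least $d'/2$, and initially $\mathrm{wt}(r)\le d'K'$.

If the error has weight $1\le\ell\le2K'$, then a step is available and $\mathrm{wt}(r)\ge3d'\ell/4$. The weight of the error changes by at most one per step, so it never reaches $2K'$. The procedure therefore ends with $\hat x=x$ after at most $2K'$ steps.

Whp all new rows have weight $O(N/K+\ln N)$. Maintaining a counter for each pair $(j,a)$ gives total time $O(N\ln^2N)=o(KN^\varepsilon)$.

### C. Exact recovery when $N/K>N^{\varepsilon/2}$

Put $R=\lceil2/\varepsilon\rceil$ and $f=\lceil(N/K)^{1/R}\rceil$. Place the coordinates at distinct random leaves of a forest of $K$ complete $f$-ary trees of depth $R$. Let $x^{(i)}$ assign to each node of depth $i$ the sum of the entries of $x$ below it.

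Measure $x^{(1)},\dots,x^{(R)}$ with independent matrices from Lemma 3, using $2Kf$ in place of $N$. This substitution leaves $B$ unchanged and turns $\rho$ into $(1+o(1))\rho/R$. As a linear map of $x$, the result has column weight $(1+O(\varepsilon))\rho$ and $(1+O(\varepsilon))M^*$ rows.

The first list contains all nodes of depth 1. Each later list contains the children of the nodes estimated to be nonzero. It is independent of the matrix with which it is used.

Let $X$ count the nonzero coordinates of $x$ that share their ancestor of depth 1 with another nonzero coordinate. Then $\mathbb EX\le K/f$, so whp $X\le K/\sqrt f$, which is negligible. Apart from at most $X$ exceptions, the nonzero nodes of $x^{(i+1)}$ have distinct nonzero parents. So the next list misses at most $X+\mathrm{wt}(x^{(i)}-\hat x^{(i)})$ of them.

By induction, whp every list has size at most $2Kf$ and every level has negligibly many errors. This takes time $O(Kf\rho)=o(KN^\varepsilon)$. It leaves an error $v=x-\hat x$ of weight at most a negligible $K'$, and again we may assume $K'\ge1$.

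To find $v$, put $d'=\lceil\varepsilon\rho\rceil$, $\beta=\lceil N^{3/d'}\rceil$ and $b=\lfloor1/(\gamma\beta)\rfloor$. Since $\ln N=O(\Lambda)$, we have $\beta=e^{O(B)}$, and hence $K'/b\to0$.

Give each coordinate $j$ an independent signature $s_j$, distributed as a column of $\mathcal R(d',\beta)$. Assign $j$ to one random bucket in each of two tables of $b$ buckets. Each bucket measures $\sum x_js_j$ over its members, from which we obtain $\sum v_js_j$. This adds $2d'$ to the column weight and at most $2d'/\gamma$ rows.

Whenever a bucket's content equals $as_j$ with $a\neq0$, which is tested by look-up, add $a$ to $\hat x_j$ and update the buckets of $j$. Compare this with the ideal process that acts exactly on buckets containing one remaining member of $\operatorname{supp}v$.

The ideal process stalls only if some nonempty $T\subseteq\operatorname{supp}v$ has $Z(T)\ge|T|$ in the bucket assignment. By (6), this has probability at most $\sum_{\ell\ge1}(4eK'/b)^\ell=o(1)$.

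The ideal process is independent of the signatures and passes through at most $2K'$ nonempty bucket states. Each state matches a given incorrect pair $(j,a)$ with probability at most $\beta^{-d'}\le N^{-3}$. So whp the two processes agree, and $v$ is found in time $O(M^*)$.

In both subsections the matrix has $(1+O(\varepsilon))M^*$ rows and column weight at most $(1+O(\varepsilon))\gamma M^*$. Padding with zero rows to a total of $(1+O(\varepsilon))M^*$ makes the density at most $\gamma$. Rescaling $\varepsilon$ completes the proof of the following.

**Proposition 4** (*Fast Recovery at the Threshold*). Let $q$ be fixed, $K=o(N)$ and $\rho\to\infty$. There is a random matrix with density at most $\gamma$ and at most $(1+\varepsilon)M^*$ rows, and a decoder that recovers each fixed $x\in\mathcal L$ whp in time at most $KN^\varepsilon$.

## V. I.I.D. Sparse Sensing Matrices

Finally, we find the threshold of the ensemble of [1]. Put $I(M,m)=M-m-m\ln(M/m)$, with $I(M,0)=M$. Let $F(m,z)$ be the root $M\ge m$ of $I(M,m)=z$. The function $F$ is continuous, nondecreasing in both arguments and homogeneous of degree one, with $F(m,0)=m$ and $F(0,z)=z$. Define
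$$z_\ell=\frac{\ln(K/\ell)}{\gamma},\qquad M_{\rm iid}=\max_{1\le\ell\le K}F(m_\ell,z_\ell)\ \ge\ \max\Big\{M^*,\frac{\ln K}\gamma\Big\}.\tag{15}$$
In both directions below, $D=\gamma M\to\infty$.

Suppose $M\ge(1+\varepsilon)M_{\rm iid}$. By homogeneity and uniform continuity, there is a fixed $\eta>0$ with $F(m_\ell+\eta M,z_\ell+\eta M)\le M$ for all $\ell$. In particular, $M^*\le(1-\eta)M$. The Chernoff bound gives $\Pr\{W(T)\le\gamma\ell m\}\le e^{-\gamma\ell I(M,m)}$ for $m\le M$. So (7) fails with probability at most
$$\sum_{\ell\ge1}(eK/\ell)^\ell e^{-\gamma\ell(z_\ell+\eta M)}\le\sum_{\ell\ge1}e^{\ell(1-\eta D)}=o(1),$$
and Lemma 1 applies.

For the converse, we may add rows until $M=\lfloor(1-\varepsilon)M_{\rm iid}\rfloor$. The weight of $Ax$ is dominated by $\mathrm{Bin}(M,p_K)$, whose mean is at least $D$. If $M\le(1-\varepsilon/2)M^*$, then (10) applies with a ball of radius $(1+o(1))Mp_K$.

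Otherwise, let $\ell$ attain the maximum in (15). Then $m_\ell\le M/(1-\varepsilon/2)$ and $z_\ell=O(M)$, while $F(m_\ell,z_\ell)\ge M/(1-\varepsilon)$. Continuity forces $z_\ell\ge cM$. Since $\lambda\le\gamma M^*=O(D)$, we get $\gamma\le\mu=\lambda e^{-\gamma z_\ell}\to0$.

For a small fixed $\eta>0$, the number $m=\min\{M,\max\{m_\ell-\eta M,0\}\}$ satisfies $I(M,m)\le z_\ell-\eta M$. Put $w=\gamma m$. By Stirling's formula, a column has weight $\lfloor w\rfloor$ with probability at least
$$e^{-\gamma I(M,m)-o(D)}\ge(\ell/K)e^{\eta D/2}.$$
So whp the number $n$ of columns of weight at most $w$ satisfies $nK/N\ge\ell e^{\eta D/2}/2$.

Put $\psi=\ln((q-1)/\mu)\to\infty$. By (5), $\Lambda=\gamma m_\ell\psi+o(D\psi)$. If $w>0$, then
$$w\ln\frac{e(q-1)M}{\ell w}=w\psi+w\ln\frac{eD}{w}\le(\gamma m_\ell-\eta D)\psi+D\le\Lambda-3.$$
Thus Lemma 2 applies whether or not $w=0$.

**Proposition 5** (*I.I.D. Threshold*). Let $K\to\infty$, with $N\ge2K$, $q$ and $0<\gamma\le1-1/q$ arbitrary. In the i.i.d. ensemble, the $L_0$ decoder succeeds whp if $M\ge(1+\varepsilon)M_{\rm iid}$. Every decoder fails whp if $M\le(1-\varepsilon)M_{\rm iid}$.

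## VI. Discussions

Propositions 1 and 2 settle the comparison of sparse and dense sampling for $K=o(N)$. Some matrix of density at most $\gamma$ achieves the dense count $(1+o(1))\log_q|\mathcal L|$ if and only if $\gamma K\to\infty$, because this is exactly when $H_K\sim\ln q$.

The "if" part also holds when $K=\kappa N$. At the density $\gamma=10\ln N/N$ used in [1], i.i.d. matrices need at least $(0.1-o(1))N$ rows however small $\kappa$ is. Regular matrices match dense ones for every fixed $\kappa$. Asymptotically, the ultra-sparse loss at that density is therefore due to the ensemble.

For fixed $q$ and $K=N^{\theta}$ with $0<\theta<1$, the results are as follows.

| Density | Threshold over all matrices | Lower bound for i.i.d. matrices |
|---|---|---|
| $\gamma=\lambda/K$, $\lambda$ fixed | $\dfrac{1-\theta}{h(\lambda)}K\ln N$ | $\dfrac{\theta}{\lambda}K\ln N$ |
| $\gamma=N^{-\alpha}$, $\theta<\alpha<1$, $\frac{1-\theta}{\alpha-\theta}\notin\mathbb Z$ | $\Big\lceil\dfrac{1-\theta}{\alpha-\theta}\Big\rceil N^\alpha$ | $\theta N^\alpha\ln N$ |

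In the first row, the threshold is attained with decoding time $K^{1+\varepsilon}$. In the second, i.i.d. matrices lose a factor of order at least $\ln N$.

The inequality in (15) can be strict at leading order. Take $q=2$, $\gamma=K^{-2}$ and $N=\lceil e^{\ln^2K}\rceil$. Both terms on its right side are asymptotic to $\gamma^{-1}\ln K$, but the term $\ell=1$ is larger by the factor $F(1/2,1)>2.25$. Thus entropy and zero columns do not explain every failure of i.i.d. sampling. A nonzero column can be too light to be identified.

## VII. Conclusions

We found the sharp number of measurements over all sensing matrices of a given density, for every field size and sparsity ratio, whenever the column weight $\rho$ diverges. For a fixed field and $K=o(N)$, we attained it with decoding time $KN^\varepsilon$, and we also found the threshold when $\rho$ has a non-integer limit. The remaining cases of bounded $\rho$, and fast decoding over growing fields, are not settled here.
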